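# Exact and Second-Order Bounds on the Loss due to Shallow Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner that uses a discount factor below the one it is evaluated with saves computation but may lose value. Jiang, Singh and Tewari [2016] bounded this loss using the variation of the value function and the influence of actions on transitions, and Lefebvre and Durand [2025] refined their bound. We improve on these results in two ways. First, with no new assumptions, we prove a sharper bound that is attained for every admissible value of the parameters. Second, we show that independent reward perturbations, such as Gumbel or logistic noise, make the expected loss *quadratic* where the earlier bounds are linear. This holds for arbitrary transition dynamics, and a lower bound shows that the rate is optimal. For rapidly mixing MDPs, the horizon needed for a per-step loss of $\epsilon$ falls from order $1/\epsilon$ to order $1/\sqrt\epsilon$. The main tool is an exact formula for the law of the optimal policy given the optimal value function.

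## 1 Introduction

The cost of planning in a Markov Decision Process (MDP) grows with the horizon, so planners often shorten it. Jiang *et al.* [2016] call this *shallow planning* and ask which properties of an accurate model limit the resulting loss. Their main theorem (Equation 2 below) is of first order in the gap between the two discount factors and in the influence of actions on transitions. They prove it tight on part of the parameter range, using MDPs in which two actions are exactly tied. They also average the loss over random MDPs in experiments, as an empirical form of smoothed analysis.

This paper determines the worst case on the whole parameter range and proves a smoothed analysis. Section 3 gives the exact worst-case loss. It improves the earlier bound by at most a factor of two, so a better order is impossible in the worst case. Section 4 shows that perturbing the rewards does change the order, and determines the new rate up to universal constants. Section 5 illustrates both results in two special cases.

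## 2 Planning Setting & Notation

An MDP has finite state and action sets $S$ and $A$, with $|A|\ge2$, rewards $R(s,a)$, and next-state distributions $P_{sa}$, written as row vectors. Policies are evaluated with discount factor $\beta=\gamma_{\rm eval}$ and planned with discount factor $\gamma$, where $0\le\gamma<\beta<1$.

A policy $\pi:S\to A$ has transition matrix $P^\pi$ and reward vector $R^\pi$. At discount factor $t$, put $G_t^\pi=(I-tP^\pi)^{-1}$ and $V_t^\pi=G_t^\pi R^\pi$. Let $\pi_t$ be an optimal policy and $V_t$ the optimal value. The **loss** is the nonnegative vector

$$\ell=V_\beta-V_\beta^{\pi_\gamma}.\tag{1}$$

We write $\operatorname{sp}(v)=\max v-\min v$ and $\mathrm{TV}(\nu,\nu')=\|\nu-\nu'\|_1/2$, and $e_s$ is the point mass at $s$. The *value function variation* and the *action variation* are

$$\kappa_t=\operatorname{sp}(V_t),\qquad \delta=\max_{s,a,a'}\mathrm{TV}(P_{sa},P_{sa'}).$$

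Our $\delta$ is $\delta_P/2$ in the notation of Jiang *et al.* [2016]. We often use $|(\nu-\nu')v|\le \mathrm{TV}(\nu,\nu')\operatorname{sp}(v)$, as well as the following known fact.

**Fact 1.** *For every policy $\pi$ and every $t\in[\gamma,1)$,*

$$V_t^\pi\le V_\gamma+(t-\gamma)G_t^\pi P^\pi V_\gamma,$$

*with equality if $\pi$ is optimal at $\gamma$. Moreover, $(1-t)\kappa_t\le(1-\gamma)\kappa_\gamma$.*

*Proof.* Multiply $R^\pi\le(I-\gamma P^\pi)V_\gamma$, which is an equality for optimal $\pi$, by the nonnegative matrix $G_t^\pi$. This gives the first assertion. It follows that all entries of $V_t-V_\gamma$ lie between $\frac{t-\gamma}{1-t}\min V_\gamma$ and $\frac{t-\gamma}{1-t}\max V_\gamma$, which gives the second. □

## 3 The Exact Worst-Case Loss

In this section rewards lie in $[0,R_{\max}]$, with $R_{\max}>0$. Theorem 2 of Jiang *et al.* [2016] states that

$$\|\ell\|_\infty\le B(\kappa_\gamma),\qquad B(\kappa):=\frac{\delta(\beta-\gamma)\kappa}{(1-\beta)\,q},\qquad q:=1-\beta+\beta\delta.\tag{2}$$

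Lefebvre and Durand [2025], who evaluate at the Blackwell discount factor, replace $\delta$ by

$$\delta_\gamma=\max_s\mathrm{TV}(P_{s\pi_\beta(s)},P_{s\pi_\gamma(s)})\le\delta .$$

Both bounds allow two trajectories to differ in value by $\kappa_\gamma$ as soon as they separate. With bounded rewards, such a difference may need many steps to build up.

**Definition 1 (Local variation and gap).** *For a pair $(s,a)$, let*

$$p(s,a)=\mathrm{TV}(P_{sa},P_{s\pi_\gamma(s)}),\qquad g(s,a)=V_\gamma(s)-R(s,a)-\gamma P_{sa}V_\gamma\ge0 .$$

*For $p\in[0,1]$ and $g\ge0$, let*

$$\Phi(p,g)=\frac{(\beta-\gamma)\sum_{j\ge1}\beta^{j-1}y_j-g}{1-\beta+\beta p},\qquad y_j=\min\Big\{p\kappa_\gamma,\ \gamma^{-j}\Big(R_{\max}-g+pR_{\max}\sum_{i=1}^{j-1}\gamma^i\Big)\Big\}.$$

*When $\gamma=0$, take $y_j=p\kappa_\gamma$.*

**Theorem 1 (Worst-Case Loss).** *Let $s$ maximize $\ell$, and let $a=\pi_\beta(s)$. Then $\|\ell\|_\infty\le\Phi(p,g(s,a))$ for every $p\in[p(s,a),1]$. In particular,*

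$$\|\ell\|_\infty\le\Phi(\delta,0)\le B(\kappa_\gamma),$$

*and the last inequality is strict exactly when $\gamma\delta\kappa_\gamma>R_{\max}$. The same holds with $\delta_\gamma$ in place of $\delta$ throughout.*

*Proof.* Write $\pi=\pi_\gamma$, $\pi'=\pi_\beta$, $V=V_\gamma$ and $g=g(s,a)$. Since $p\ge p(s,a)$, there are distributions $\nu_0,\nu,\nu'$ with

$$P_{s\pi(s)}=(1-p)\nu_0+p\nu,\qquad P_{sa}=(1-p)\nu_0+p\nu' .$$

Let $D_j=\nu'[P^{\pi'}]^{j-1}V-\nu[P^\pi]^{j-1}V$, so that $D_j\le\kappa_\gamma$. By the definition of $g$,

$$g+\gamma pD_1=R(s,\pi(s))-R(s,a)\le R_{\max}.\tag{3}$$

The Bellman equation gives $\gamma P^{\pi'}V\le V$ and $\gamma P^\pi V\ge V-R_{\max}$. Hence $\gamma D_{j+1}\le D_j+R_{\max}$, and induction from (3) yields $pD_j\le y_j$ for all $j$.

By Fact 1,

$$\nu'V_\beta-\nu V_\beta^\pi\le D_1+(\beta-\gamma)\sum_{j\ge2}\beta^{j-2}D_j .$$

Using this, the equality in (3), and the maximality of $\ell(s)$, we get

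$$\begin{aligned}\ell(s)&=R(s,a)-R(s,\pi(s))+\beta(1-p)\nu_0\ell+\beta p\,(\nu'V_\beta-\nu V^\pi_\beta)\\&\le-g+\beta(1-p)\ell(s)+(\beta-\gamma)\sum_{j\ge1}\beta^{j-1}pD_j .\end{aligned}$$

Rearranging proves the first assertion.

The function $\Phi$ decreases in $g$. At $(p,g)=(\delta,0)$, replacing each $y_j$ by $\delta\kappa_\gamma$ gives $B(\kappa_\gamma)$. The second argument of the minimum increases with $j$, so some $y_j$ is below $\delta\kappa_\gamma$ exactly when $\gamma\delta\kappa_\gamma>R_{\max}$. The same reasoning applies to $\delta_\gamma\ge p(s,a)$. □

The theorem also gives $\|\ell\|_\infty\le\max_{s,a}\Phi(p(s,a),g(s,a))$, which can be computed from the shallow plan alone. This bound is zero when the gaps are large enough, even if $\delta$ and $\kappa_\gamma$ are maximal.

**Worst case tightness.** The tight examples of Jiang *et al.* all satisfy $\gamma\delta\kappa_\gamma\le R_{\max}$, and Theorem 1 shows that they must. The new bound is attained without this restriction.

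**Claim 1.** *For all $\gamma<\beta$, $\delta\in(0,1]$ and $\kappa\in[0,R_{\max}/(1-\gamma)]$, some two-action MDP with action variation $\delta$ and $\kappa_\gamma=\kappa$ has a $\gamma$-optimal policy whose loss is exactly $\Phi(\delta,0)$. Moreover, $\Phi(\delta,0)\ge B(\kappa)/2$.*

The construction is in Appendix A.1.

## 4 Perturbed Rewards

We now keep the transitions arbitrary and let the rewards be random. They are drawn once, and the planner knows them exactly.

**Definition 2 (Smooth rewards).** *The rewards are $\sigma$-smooth if the $R(s,a)$ are independent with finite variances, each has a positive $C^1$ density $f_{sa}$ on $\mathbb R$ with distribution function $F_{sa}$, and $w_{sa}=f_{sa}/F_{sa}$ satisfies*

$$|(\ln w_{sa})'|\le1/\sigma .$$

Any fixed reward function becomes $\sigma$-smooth when independent Gumbel or logistic noise of scale $\sigma$ is added. In these two cases $(\ln w)'$ equals $-1/\sigma$ and $-F/\sigma$, respectively.

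For each $t$, the policy $\pi_t$ is almost surely unique, because a tie forces one reward to equal one of finitely many functions of the others. From now on $s_0$ is an arbitrary fixed start state.

**Theorem 2 (Smoothed Loss).** *Let the rewards be $\sigma$-smooth. Put*

$$\Lambda=\max\Big\{\sigma,\sqrt{\mathbb E\operatorname{sp}(R)^2}\Big\},\qquad \bar B=B\Big(\frac{\Lambda}{1-\gamma}\Big).$$

*Then*

$$\mathbb E\,\ell(s_0)\le\min\Big\{\bar B,\ \frac{2q\bar B^2}{\sigma}\Big\}.$$

The first term is what Equation 2 gives from the range of the rewards. The second is proportional to its square, and $q\le1$. The number $N=|S||A|$ of state-action pairs enters only through $\Lambda$. For rewards in $[0,R_{\max}]$ plus Gumbel noise, Appendix A.4 shows that

$$\Lambda\le R_{\max}+\sigma(2\ln N+3).\tag{4}$$

Theorem 2 combines two finer bounds, both stated for $\sigma$-smooth rewards. The first is the main step, and covers actions with a strong influence on transitions.

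**Proposition 1.**

$$\mathbb E\,\ell(s_0)\le\Big(\frac{\beta-\gamma}{1-\beta}\Big)^2\Big[\frac{2\delta}{3\sigma}\,\mathbb E\kappa_\gamma^2+\frac{1-\beta}{1-\gamma}\,\mathbb E\kappa_\gamma\Big].$$

The second covers weak or short-lived influence. Define the discounted mixing time of the shallow policy by

$$\tau_t=\sum_{k\ge0}t^k\max_{s,s'}\mathrm{TV}\big(e_s[P^{\pi_\gamma}]^k,e_{s'}[P^{\pi_\gamma}]^k\big)\le\frac1{1-t}.$$

Then $\operatorname{sp}(G_t^{\pi_\gamma}v)\le\tau_t\operatorname{sp}(v)$ for every $v$. In particular, $\kappa_\gamma\le\tau_\gamma\operatorname{sp}(R^{\pi_\gamma})$.

**Proposition 2.** *Let $\phi\ge0$ be nondecreasing, and let $\mathcal E$ be the event that $\kappa_\gamma\tau_\beta\le\phi(\operatorname{sp}(R^{\pi_\gamma}))$. Then*

$$\mathbb E[\ell(s_0)\mathbf 1_{\mathcal E}]\le\frac{\delta^2(\beta-\gamma)^2}{2\sigma(1-\beta)}\,\mathbb E\big[\phi(\operatorname{sp}(R))^2\big].$$

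*Proof of Theorem 2.* Equation 2 is invariant under shifts of the rewards, so it holds for every realization. Since $\kappa_\gamma\le\operatorname{sp}(R)/(1-\gamma)$, it gives the bound $\bar B$. This also settles the case $\delta=0$.

For $\delta>0$, put $\eta=\delta/(1-\beta)$. Apply Proposition 2 with $\phi(u)=u/((1-\gamma)(1-\beta))$, for which $\mathcal E$ always holds. Apply Proposition 1 with $\mathbb E\kappa_\gamma^2\le\Lambda^2/(1-\gamma)^2$ and $\mathbb E\kappa_\gamma\le\Lambda^2/(\sigma(1-\gamma))$. Together they give

$$\mathbb E\,\ell(s_0)\le\frac{(q\bar B)^2}{\sigma(1-\beta)}\min\Big\{\frac12,\ \frac2{3\eta}+\frac1{\eta^2}\Big\}.$$

We have $q/(1-\beta)\le1+\eta$. The product of $1+\eta$ and the minimum is at most $2$ for $\eta\le3$, and at most $4/3$ for $\eta\ge3$. □

To prove Proposition 1, we replace the optimal policy, which jumps as the discount factor changes, by a randomized policy that moves smoothly.

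**Definition 3 (Companion policy).** *For $t\in[0,1)$ and $v\in\mathbb R^S$, put $z_{sa}=v(s)-tP_{sa}v$ and*

$$\mu(a|s)=\frac{w_{sa}(z_{sa})}{\sum_bw_{sb}(z_{sb})}.$$

*Let $\bar P=\bar P(t,v)$ have rows $\bar P_s=\sum_a\mu(a|s)P_{sa}$, and let $\bar G_u=(I-u\bar P)^{-1}$.*

**Lemma 1.** *Fix $t$, and evaluate the companion policy at $(t,V_t)$. Then*

$$\Pr(\pi_t=\pi\mid V_t)=\frac{\det(I-tP^\pi)}{\det(I-t\bar P)}\prod_s\mu(\pi(s)|s),\qquad \mathbb E[G_t^{\pi_t}P^{\pi_t}\mid V_t]=\bar G_t\bar P .$$

*Proof.* Fix $\pi$, and change variables from $R^\pi$ to $v=G_t^\pi R^\pi$. The inverse map is $R(s,\pi(s))=z_{s\pi(s)}$. Its Jacobian $\det(I-tP^\pi)$ is positive, since it equals $1$ at $t=0$ and does not vanish on $[0,1)$.

Up to a null event, $\pi_t=\pi$ exactly when $R(s,a)<z_{sa}$ for all $s$ and all $a\ne\pi(s)$. These rewards are independent of $R^\pi$. The joint density of $(\pi_t,V_t)$ at $(\pi,v)$ is therefore

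$$\det(I-tP^\pi)\prod_sw_{s\pi(s)}(z_{s\pi(s)})\prod_{s,a}F_{sa}(z_{sa}).$$

The last product does not depend on $\pi$. So the conditional law of $\pi_t$ is proportional to $\det(I-tP^\pi)\prod_s\mu(\pi(s)|s)$.

Under the product measure $\prod_s\mu(\cdot|s)$, the rows of $I-tP^\pi$ are independent, and their means are the rows of $I-t\bar P$. The determinant and every cofactor are affine in each row separately. Hence the normalizing constant is $\det(I-t\bar P)$, and Cramer's rule gives

$$\mathbb E[G_t^{\pi_t}\mid V_t]=\frac{\operatorname{adj}(I-t\bar P)}{\det(I-t\bar P)}=\bar G_t .$$

For $t>0$, conclude with $G_t^\pi P^\pi=(G_t^\pi-I)/t$. For $t=0$, the conditional law is the product measure and the claim is immediate. □

The propositions are proved in Appendices A.2 and A.3.

**Worst case tightness.** Both terms in Theorem 2 are needed, and the factor $q$ has the right order.

**Claim 2.** *Let $\gamma<\beta$, $\delta\in(0,1]$, $0<\sigma\le R_{\max}$ and $B_0=B(R_{\max}/(1-\gamma))$. For every integer $m\ge1000/(1-\gamma)^2$, there is a two-action MDP with $4m+1$ states, action variation $\delta$ and rewards in $[0,R_{\max}]$ such that, after Gumbel noise of scale $\sigma$ is added,*

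$$\mathbb E\,\ell(s_0)\ge\tfrac1{640}\min\{B_0,\ qB_0^2/\sigma\}.$$

**Corollary 1.** *Let $N\ge10^4/(1-\gamma)^2$ and $\sigma\le R_{\max}/\ln N$. Consider MDPs with at most $N$ state-action pairs, action variation $\delta$, and rewards in $[0,R_{\max}]$ plus Gumbel noise of scale $\sigma$. Up to universal constants, the supremum of $\mathbb E\,\ell(s_0)$ over these MDPs is $\min\{B_0,qB_0^2/\sigma\}$.*

*Proof.* By (4), $\Lambda\le6R_{\max}$. Apply Theorem 2 and Claim 2, which is proved in Appendix A.4. □

## 5 Illustrations

### 5.1 Bounded Rewards Only

If only the reward range is known, Theorem 1 applies with $p=1$, $g=0$ and $\kappa_\gamma$ replaced by $R_{\max}/(1-\gamma)$. It gives

$$\|\ell\|_\infty\le\frac{(\beta-\gamma)R_{\max}}{1-\gamma}\sum_{j\ge1}\beta^{j-1}\min\{1,\gamma^{-j}-1\},$$

and Claim 1 shows that this is attained. Replacing the minimum by $1$ recovers the bound of Petrik and Scherrer [2009].

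Let $\gamma\to1$ with $\rho=(1-\beta)/(1-\gamma)$ fixed. The ratio of the new bound to the old one tends to

$$\int_0^\infty\rho e^{-\rho u}\min\{1,e^u-1\}\,du=\frac{2^{1-\rho}-1}{1-\rho}\in(\ln2,1).$$

### 5.2 Rapid Mixing

Let $T_\pi$ be the least $k\ge1$ for which all rows of $[P^\pi]^k$ are within total variation $1/2$ of each other. If $T_{\pi_\gamma}\le T$, then $\tau_t\le2T$ for every $t$, because the largest distance between rows is submultiplicative. Equation 2 then bounds the per-step loss $(1-\beta)\ell$ by $2T(\beta-\gamma)\operatorname{sp}(R)$. Proposition 2 with $\phi(u)=4T^2u$ gives a second-order bound.

**Corollary 2.** *For $\sigma$-smooth rewards and every $T\ge1$,*

$$(1-\beta)\,\mathbb E\big[\ell(s_0)\mathbf 1\{T_{\pi_\gamma}\le T\}\big]\le\frac{8T^4\Lambda^2}{\sigma}\,\delta^2(\beta-\gamma)^2 .$$

Suppose every policy has $T_\pi\le T$, and hold $T,\Lambda,\sigma$ and $\delta$ fixed. A horizon $1/(1-\gamma)$ of order $\epsilon^{-1/2}$ then gives expected per-step loss at most $\epsilon$, however close $\beta$ is to $1$. The next claim shows that this order is necessary, and that order $\epsilon^{-1}$ is necessary without noise.

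**Claim 3.** *Let $0<\delta\le1/2$, $0<\sigma\le R_{\max}$ and $b=\delta(\beta-\gamma)R_{\max}$. Consider MDPs with action variation $\delta$, rewards in $[0,R_{\max}]$, and $T_\pi=1$ for all $\pi$. One of them has per-step loss at least $b/4$. Another, whose size is an absolute constant, has expected per-step loss at least $\min\{b,b^2/\sigma\}/1280$ after Gumbel noise of scale $\sigma$ is added.*

The proof is in Appendix A.5.

## 6 Related Work

Petrik and Scherrer [2009] bounded the effect of lowering the discount factor through the reward range, and Jiang *et al.* [2015] weighed this effect against estimation error. The closest results to ours are those of Jiang *et al.* [2016] and Lefebvre and Durand [2025], stated in Section 3. Theorem 1 uses two ideas from Jiang *et al.* [2016]: the expansion in Fact 1, and splitting off the common part of two transition distributions. Feinberg and He [2026] bound changes in value functions as the discount factor varies, and their results include the last assertion of Fact 1.

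Farahmand [2011] showed that policy loss is of higher order than value error when small action gaps are assumed to be rare. Li *et al.* [2020] and Loff and Skomra [2024] create gaps by perturbing rewards, with guarantees that depend polynomially on the number of states. Proposition 2 applies this line of thought to shallow planning. It uses the one-coordinate threshold argument of the isolation lemma [Mulmuley *et al.*, 1987] and a hazard-rate estimate like that of Abernethy *et al.* [2015]. Used alone, it would miss the quadratic term of Theorem 2 by a factor of order $1+\delta/(1-\beta)$.

For Gumbel noise, the companion policy has the logit form of Rust [1987]. In that model the noise is redrawn at every visit. Here it is fixed, which produces the determinant in Lemma 1. Weighting a random inverse by its determinant to remove bias is the determinantal averaging of Dereziński and Mahoney [2019]. Lemma 2 below combines a contraction inequality of Cohen *et al.* [1993] with a total-variance argument as in Azar *et al.* [2013]. We prove the forms of these tools that we use. To our knowledge, the exact worst case, the conditional law in Lemma 1, and the smoothed rate are new.

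## 7 Conclusions

We found the exact worst-case loss of shallow planning given the reward range, the value function variation and the action variation. We also showed that perturbed rewards make the expected loss second order, with a matching lower bound in terms of the reward range.

The smoothed bounds hold for each fixed start state, and do not control a start state chosen after seeing the noise. Definition 2 excludes Gaussian and uniform noise. It also remains open whether $\bar B^2$ in Theorem 2 can be replaced by a constant multiple of $\mathbb E[B(\kappa_\gamma)^2]$ for every $\delta$.

## A Proofs

### A.1 Proof of Claim 1

Take $y_j$ at $(p,g)=(\delta,0)$ with $\kappa_\gamma=\kappa$, and put $z_j=y_j/\delta$. This sequence is nondecreasing and equals $\kappa$ from some index $J$ on. It satisfies $\gamma\delta z_1\le R_{\max}$ and $\gamma z_{j+1}\le z_j+R_{\max}$. Hence $d_j=z_j-\gamma z_{j+1}$ obeys

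$$-R_{\max}\le d_j\le(1-\gamma)\kappa\le R_{\max}.$$

The MDP has states $s_0$ and $s_j^\pm$ for $1\le j\le J$, and actions $+$ and $-$.

- At $s_j^\pm$, both actions pay $(R_{\max}\pm d_j)/2$ and lead to $s^\pm_{\min\{j+1,J\}}$.
- At $s_0$, action $\pm$ pays $(R_{\max}\mp\gamma\delta z_1)/2$. It leads to $s_1^\pm$ with probability $\delta$, and otherwise stays at $s_0$.

All rewards lie in $[0,R_{\max}]$, and the action variation is $\delta$. Put $c=R_{\max}/(2(1-\gamma))$. The vector with $V(s_0)=c$ and $V(s_j^\pm)=c\pm z_j/2$ satisfies the Bellman equation at $\gamma$, with equality for every action. So $\kappa_\gamma=\kappa$, and every policy is optimal at $\gamma$.

The agent leaves $s_0$ at step $i$ with probability $(1-\delta)^{i-1}\delta$. By Fact 1, the $\beta$-values at $s_0$ of the two choices differ by

$$(\beta-\gamma)\sum_{i,j\ge1}\beta^{i+j-2}(1-\delta)^{i-1}\delta z_j=\Phi(\delta,0).$$

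This is the loss of the policy that chooses $-$.

Finally, $R_{\max}\ge(1-\gamma)\kappa$ and $\delta\le1$ give

$$y_j\ge\delta\kappa\min\{1,\gamma^{-j}-1\}\ge\delta\kappa(1-\beta^j).$$

Summing over $j$ yields $\Phi(\delta,0)\ge B(\kappa)/(1+\beta)\ge B(\kappa)/2$. □

### A.2 Proof of Proposition 1

We first bound a sum of squares along the companion policy.

**Lemma 2.** *In the setting of Definition 3, let $0\le u\le\beta$ and $\alpha_u(s,a)=(P_{sa}-\bar P_s)\bar G_uv$. Then*

$$\sum_{s,a}\bar G_\beta(s_0,s)\,\mu(a|s)\,\alpha_u(s,a)^2\le\frac{\delta\operatorname{sp}(v)^2}{2(1-u)(1-\beta)}.$$

*Proof.* Fix $s$, and draw $a\sim\mu(\cdot|s)$ and then $s'\sim P_{sa}$. Let $K:L^2(\bar P_s)\to L^2(\mu(\cdot|s))$ be conditional expectation given $a$. Its adjoint $K^*$ is conditional expectation given $s'$, and both preserve means.

The operator $K^*$ does not increase spans, and $K$ multiplies them by at most $\delta$. A nonzero function of mean zero has positive span. So every eigenvalue of the self-adjoint operator $KK^*$ on mean-zero functions is at most $\delta$. Thus $K$ has squared norm at most $\delta$ on mean-zero functions. For every vector $h$, this says

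$$\sum_a\mu(a|s)\big((P_{sa}-\bar P_s)h\big)^2\le\delta\big(\bar P_sh^2-(\bar P_sh)^2\big),\tag{5}$$

where squares of vectors are taken entrywise.

Keep $\mu$ fixed and put $b=\operatorname{sp}(v)/(2(1-u))$. Shift $v$ by a constant so that $|v|\le(1-u)b$. This does not change $\alpha_u$. Then $h=\bar G_uv$ satisfies $|h|\le b$ and $h=v+u\bar Ph$. By convexity, $h^2\le(1-u)b^2+u(\bar Ph)^2$. Therefore

$$\bar Ph^2-(\bar Ph)^2\le(\bar P-I)h^2+(1-u)b^2 .$$

Since $\bar G_\beta(\bar P-I)=(1-\beta)\bar G_\beta\bar P-I$, we obtain

$$\bar G_\beta\big(\bar Ph^2-(\bar Ph)^2\big)\le b^2+\frac{1-u}{1-\beta}b^2\le\frac{2(1-u)}{1-\beta}b^2 .$$

Combining this with (5) proves the lemma. □

*Proof of Proposition 1.* Define

$$\Psi_t=V_t+(\beta-t)\bar G_\beta\bar PV_t,\qquad\text{where }\bar P=\bar P(t,V_t).$$

Then $\Psi_\beta=V_\beta$, so

$$\ell=(\Psi_\beta-\Psi_\gamma)+(\Psi_\gamma-V_\beta^{\pi_\gamma}).\tag{6}$$

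*The second term.* By Fact 1, with $\bar P=\bar P(\gamma,V_\gamma)$,

$$\Psi_\gamma-V_\beta^{\pi_\gamma}=(\beta-\gamma)\sum_{k\ge0}\beta^k\big(\bar P^{k+1}-[P^{\pi_\gamma}]^{k+1}\big)V_\gamma .$$

By Lemma 1, the same sum with $\gamma^k$ in place of $\beta^k$ has mean zero. Every entry of $(\bar P^{k+1}-[P^{\pi_\gamma}]^{k+1})V_\gamma$ is at most $\kappa_\gamma$. Hence the expectation of the second term is at most

$$(\beta-\gamma)\sum_{k\ge0}(\beta^k-\gamma^k)\,\mathbb E\kappa_\gamma=\frac{(\beta-\gamma)^2}{(1-\beta)(1-\gamma)}\,\mathbb E\kappa_\gamma.\tag{7}$$

*Differentiating the first term.* Dots denote total derivatives in $t$. On $[\gamma,\beta]$, $V_t$ is the maximum of finitely many smooth functions, and both its size and its Lipschitz constant are $O(\|R\|_\infty)$. The map $(t,v)\mapsto\bar P(t,v)$ is $C^1$. By Definition 2, its derivative in $v$ is bounded and its derivative in $t$ is $O(\|v\|_\infty)$.

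Thus $\Psi_t$ has Lipschitz constant $O(1+\|R\|_\infty^2)$, with an implied constant that does not depend on $R$. This is integrable, so Fubini's theorem gives

$$\mathbb E[\Psi_\beta-\Psi_\gamma]=\int_\gamma^\beta\mathbb E\dot\Psi_t\,dt .$$

Fix $t\in(\gamma,\beta)$. Almost surely there are no ties at $t$, so $\pi_t$ stays optimal near $t$, and $\dot V_t=G_t^{\pi_t}P^{\pi_t}V_t$. The derivative of $\bar G_\beta\bar P=(\bar G_\beta-I)/\beta$ is $\bar G_\beta\dot{\bar P}\bar G_\beta$. Therefore

$$\dot\Psi_t=\bar G_\beta\big[(I-t\bar P)\dot V_t-\bar PV_t\big]+(\beta-t)\,\bar G_\beta\dot{\bar P}\bar G_\beta V_t .\tag{8}$$

With $\lambda_{sa}=(\ln w_{sa})'(z_{sa})$, Definition 3 gives

$$\dot{\bar P}_s=\sum_a\mu(a|s)\,\lambda_{sa}\,\dot z_{sa}\,(P_{sa}-\bar P_s),\qquad \dot z_{sa}=\dot V_t(s)-P_{sa}(V_t+t\dot V_t).$$

*Conditioning on $V_t$.* These expressions are affine in $\dot V_t$, with coefficients determined by $V_t$. Lemma 1 gives $\mathbb E[\dot V_t\mid V_t]=\bar G_t\bar PV_t$. So the bracket in (8) has conditional mean zero. Since $I+t\bar G_t\bar P=\bar G_t$, we also have $\mathbb E[\dot z_{sa}\mid V_t]=-\alpha_t(s,a)$. Hence

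$$\mathbb E[\dot\Psi_t(s_0)\mid V_t]=-(\beta-t)\sum_{s,a}\bar G_\beta(s_0,s)\,\mu(a|s)\,\lambda_{sa}\,\alpha_t(s,a)\,\alpha_\beta(s,a).$$

Apply $|\lambda_{sa}|\le1/\sigma$, the Cauchy–Schwarz inequality, and Lemma 2 with $u=t$ and with $u=\beta$. Then apply Fact 1. This gives

$$\mathbb E\dot\Psi_t(s_0)\le\frac{\delta(\beta-t)\,\mathbb E\kappa_t^2}{2\sigma(1-\beta)^{3/2}(1-t)^{1/2}}\le\frac{\delta\,\mathbb E\kappa_\gamma^2}{2\sigma}\cdot\frac{(1-\gamma)^2(\beta-t)}{(1-\beta)^{3/2}(1-t)^{5/2}} .$$

With $r=\sqrt{(1-\beta)/(1-\gamma)}$, direct integration yields

$$\int_\gamma^\beta\frac{(1-\gamma)^2(\beta-t)}{(1-\beta)^{3/2}(1-t)^{5/2}}\,dt=\frac{2(2+r)}{3(1+r)^2}\Big(\frac{\beta-\gamma}{1-\beta}\Big)^2\le\frac43\Big(\frac{\beta-\gamma}{1-\beta}\Big)^2 .$$

Together with (6) and (7), this proves the proposition. □

### A.3 Proof of Proposition 2

For each reward distribution, Definition 2 gives $-\ln F(z)=\int_z^\infty w\ge\sigma w(z)$. Hence

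$$f(z)\le\frac{-F(z)\ln F(z)}{\sigma}\le\frac{1-F(z)}\sigma.\tag{9}$$

Write $\pi=\pi_\gamma$, and define

$$x(s,a)=G_\beta^{\pi_\beta}(s_0,s)\,\mathbf 1\{\pi_\beta(s)=a\},\qquad \Delta(s,a)=R(s,a)+\beta P_{sa}V_\beta^\pi-V_\beta^\pi(s).$$

The identity $\ell=G_\beta^{\pi_\beta}\big(R^{\pi_\beta}-(I-\beta P^{\pi_\beta})V_\beta^\pi\big)$ says that $\ell(s_0)=\sum_{s,a}x(s,a)\Delta(s,a)$. Also, $\sum_{s,a}x(s,a)=1/(1-\beta)$. Substituting Fact 1 gives

$$\Delta(s,a)=(\beta-\gamma)(P_{sa}-P_{s\pi(s)})G_\beta^\pi V_\gamma-g(s,a)\le\delta(\beta-\gamma)\tau_\beta\kappa_\gamma-g(s,a),$$

and $\Delta(s,\pi(s))=0$.

Fix $(s,a)$ and put $r=R(s,a)$. Condition on the collection $R^-$ of all other rewards. Let $V^-$ be the optimal value at $\gamma$ when the pair $(s,a)$ is deleted, and set

$$\theta=V^-(s)-\gamma P_{sa}V^-,\qquad c=\delta(\beta-\gamma)\,\phi(\operatorname{sp}(R^-)).$$

Neither quantity depends on $r$. Whenever $\pi(s)\neq a$, we have $V_\gamma=V^-$, $g(s,a)=\theta-r\ge0$, and $\operatorname{sp}(R^\pi)\le\operatorname{sp}(R^-)$. So in all cases

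$$\mathbf 1_{\mathcal E}\,\Delta(s,a)\le\chi(r):=(c-\theta+r)\,\mathbf 1\{\theta-c\le r\le\theta\},\qquad\text{and}\quad\int\chi=c^2/2 .$$

View $x(s,a)$ as a function $x(r)$. The map $r\mapsto V_\beta(s_0)$ is a maximum of affine functions, and $x(r)$ is a subgradient of it. So $x$ is nondecreasing, and it is nonnegative. With (9), this gives, for every $z$,

$$x(z)f_{sa}(z)\le\frac{x(z)(1-F_{sa}(z))}\sigma\le\frac{\mathbb E[x(r)\mid R^-]}\sigma .$$

Integrating against $\chi$ yields

$$\mathbb E[x(r)\chi(r)\mid R^-]\le\frac{\mathbb E[c^2x(r)\mid R^-]}{2\sigma}.$$

Finally, use $c\le\delta(\beta-\gamma)\phi(\operatorname{sp}(R))$, take expectations, and sum over $(s,a)$. □

### A.4 Proofs of Equation 4 and Claim 2

*Equation 4.* Write the noise variables as $-\sigma\ln E_i$, where $E_1,\dots,E_N$ are independent standard exponentials with average $\bar E$. Since $\max_iE_i\le N\bar E$ and $\ln\bar E\le\bar E$, the span of the noise is at most

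$$\sigma\big(2\ln N+\bar E-\ln(N\min_iE_i)\big).$$

The variable $N\min_iE_i$ is standard exponential, so its logarithm has second moment below $2$. Also $\mathbb E\bar E^2\le2$. The triangle inequality in $L^2$ gives (4). □

*Claim 2.* The MDP has a state $s_0$ and four blocks $X^+,Y^+,X^-,Y^-$ of $m$ states each. Let $\nu^\pm$ be uniform on $X^\pm$ with probability $\gamma$, and uniform on $Y^\pm$ otherwise.

- From $X^\pm$, both actions lead to $\nu^\pm$. From $Y^\pm$, both lead to the uniform distribution on $Y^\pm$.
- Before noise, rewards are $R_{\max}$ on $Y^+\cup X^-$ and $0$ on $X^+\cup Y^-$.
- At $s_0$, action $\pm$ leads to $(1-\delta)e_{s_0}+\delta\nu^\pm$. Before noise, action $+$ pays $0$ and action $-$ pays $\gamma\delta R_{\max}/(1+\gamma)$.

Inside the blocks, an optimal policy at any discount factor takes the larger realized reward. Let $d_k$ be the resulting expected reward at the $k$-th step on side $+$, minus that on side $-$, for $k\ge1$. At discount factor $t$, the values of the two choices at $s_0$ differ by $Z(t)/(1-t+t\delta)$, where

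$$Z(t)=R(s_0,+)-R(s_0,-)+\delta\sum_{k\ge1}t^kd_k .$$

Put $\varepsilon=qB_0=\delta R_{\max}\sum_{k\ge1}(\beta^k-\gamma^k)$. Without noise, $d_k=R_{\max}(1-2\gamma^k)$. In that case $Z(\gamma)=0$, and

$$Z(\beta)-Z(\gamma)=\varepsilon\Big[1-\frac{2\gamma(1-\beta)}{(1+\gamma)(1-\beta\gamma)}\Big]\ge\varepsilon\Big[1-\frac{2\gamma}{(1+\gamma)^2}\Big]\ge\frac\varepsilon2 .$$

Now add the noise. The maximum of the two noise variables at a state is a shifted Gumbel variable, with variance below $1.65\sigma^2$. By Chebyshev's inequality, with probability at least $1/2$, all four block averages of these maxima lie within $(1-\gamma)\sigma/8$ of their common mean.

On this event each $d_k$ changes by at most $(1-\gamma)\sigma/4$. Since $\sigma\le R_{\max}$, it follows that

$$Z(\beta)-Z(\gamma)\ge\varepsilon/4,\qquad Z(\gamma)=\zeta+W,\qquad |W|\le\sigma/4 .$$

Here $W$ depends only on the noise in the blocks, and $\zeta$ is the difference of the two noise variables at $s_0$. Thus $\zeta$ is logistic with scale $\sigma$ and independent of the blocks. Its density exceeds $1/(5\sigma)$ on $[-3\sigma/8,3\sigma/8]$.

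Hence, with probability at least $\min\{1,\varepsilon/\sigma\}/80$, the event above holds and $-\min\{\varepsilon,\sigma\}/8<Z(\gamma)<0$. The shallow planner then chooses $-$, and loses $Z(\beta)/q\ge B_0/8$. Multiplying the probability by the loss proves the claim. □

### A.5 Proof of Claim 3

Take the MDPs of Claims 1 and 2 with parameters $(\gamma/2,\beta/2,2\delta)$, using the largest $\kappa$ in Claim 1 and $m=4000$ in Claim 2. For these parameters, $B_0\ge qB_0\ge b$. The first MDP therefore has loss at least $b/2$ at $s_0$. The second has expected loss at least $\min\{b,b^2/\sigma\}/640$.

Replace every $P_{sa}$ by $(P_{sa}+e_{s_0})/2$. The action variation becomes $\delta$, and every policy has $T_\pi=1$.

Substitution in the Bellman equation shows that a policy's new value at discount factor $t$ is

$$V^\pi_{t/2}+\frac{t/2}{1-t}\,V^\pi_{t/2}(s_0)\,\mathbf 1,$$

where $V^\pi_{t/2}$ refers to the original MDP. So the optimal policies at $t$ are the original ones at $t/2$. The new per-step loss at $s_0$ is $1-\beta/2\ge1/2$ times the original loss, which proves both bounds. □
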